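# User-Level Rényi Private Stochastic Convex Optimization: Optimal Rates and a Sharp Threshold on the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi and Liu showed that logarithmically many users suffice for near-optimal rates in user-level private stochastic convex optimization. Their algorithm relies on a test that can fail, and its privacy guarantee says nothing about what is released after a failure. We ask how many users are needed when no failure event is allowed. For Rényi differential privacy of any fixed order $\alpha>1$ and any fixed small excess risk, the answer is $\log_{\alpha/(\alpha-1)}d\pm O(1)$. Below this threshold, no amount of data per user helps. Above it, a polynomial-time algorithm attains the minimax rate for non-smooth losses up to a factor $\sqrt{\log(nm)}$, using $O(\log\log(nm))$ additional users. The algorithm runs noisy gradient descent, tests concentration once at the end, and covers the failures of this test with the order statistics of the users' individual likelihoods.

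## 1 Introduction

In user-level private stochastic convex optimization (SCO), each of $n$ users holds $m$ independent samples from a distribution $\mathcal P$. The goal is to solve

$$\text{minimize } L_{\mathcal P}(\theta):=\mathbb E_{z\sim\mathcal P}\,\ell(\theta;z)\qquad\text{subject to }\theta\in\Theta\subset\mathbb R^d$$

while protecting the entire contribution of every user.

The first efficient algorithms for this problem needed about $\sqrt d$ users [LSA+21, BS23]. Asi and Liu [AL24] obtained the optimal rate, up to logarithms, with $n\gtrsim\log(mdn/\delta)/\varepsilon$. Their method uses the fact that the users' average gradients lie close together. It tests this property privately, removes outliers, and adds noise proportional to the small radius of the remaining gradients.

Occasionally the test accepts gradients that are not close together, and the noise is then too small to protect them. Approximate differential privacy charges this event to $\delta$. Rényi differential privacy (RDP) [Mir17], a standard way to account for noisy gradient methods, does not allow an event to be discarded.

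The familiar remedies need many users. Concentrated privacy (zCDP) requires $\Omega(\sqrt d)$ users by a packing argument [BS16]. Mixing the output with a uniform point removes the failure event when $\delta=e^{-\Omega(d)}$, but then the requirement above becomes $n\gtrsim d$. This raises the following question.

*Does learning from logarithmically many users require a failure event? If not, exactly how many users are needed without one?*

### 1.1 Contributions and Technical Overview

Fix an order $\alpha>1$ and put $b=\alpha/(\alpha-1)$. We show that, given enough items per user, the number of users needed for normalized excess risk $\zeta$ under $(\alpha,\varepsilon)$-RDP is

$$\log_b d+\Theta_\alpha\Big(\frac1{\sqrt\varepsilon}+\log\log\frac1\zeta\Big)\pm O_\alpha(1).$$

The coefficient of $\log d$ is exact and does not depend on $\varepsilon$. At order $2$, for example, each doubling of the dimension costs one user.

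With this many users, our algorithm has normalized excess risk

$$O\bigg(\frac1{\sqrt{nm}}+\frac{\sqrt{\alpha d\log(nm)}}{n\sqrt{m\varepsilon}}+\zeta\bigg)$$

for every $m$ (Theorem 4.1). Section 5 proves the corresponding lower bounds on the number of users and on the risk. We also treat strongly convex losses, online release of the answers, and the two ends of the Rényi scale.

| | Privacy notion | Failure event | Number of users |
|---|---|---|---|
| [BS23] | $(\varepsilon,\delta)$-DP | Allowed | $\tilde O(\sqrt d)$ |
| [AL24, LLA24, Low26] | $(\varepsilon,\delta)$-DP | Allowed | $\operatorname{polylog}d$ |
| **This work** | zCDP | None | $\Theta(\sqrt d)$ |
| **This work** | RDP of order $\alpha$ | None | $\log_b d\pm O(1)$ |
| **This work** | KL privacy | None | $\Theta(\log^*d)$ |

*Table 1: Users needed for a fixed small excess risk, with fixed privacy parameters and a suitable $m=\operatorname{poly}(d)$. The zCDP lower bound is the argument of [BS16].*

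The base $b$ arises as follows. Under RDP, replacing one user can shrink a small probability $p$ to about $p^b$, but no further. A correct answer has constant probability on one dataset and probability $e^{-\Omega(d)}$ on another. Hence $b^n\gtrsim d$.

To match this bound, an algorithm must shrink probabilities at this pace through almost all $n$ replacements. There are two obstacles.

First, testing each of $T$ gradient queries with AboveThreshold costs about $\log T$ users. We instead run all the rounds and test once at the end. For a fixed transcript the queries are fixed, so the concentration score of the whole run has sensitivity one.

Second, outlier removal is stable only while a large majority of the users agree. It therefore handles only a fraction of the $n$ replacements. To handle the rest, we occasionally run the algorithm on *one* user and release the result with a probability determined by how many users explain that transcript at least as well.

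This second step produces a mixture of the pointwise order statistics $F_{(1)}\ge\dots\ge F_{(n)}$ of the users' transcript densities. We call the mixture a *ladder* and its components *rungs*. Order statistics interlace when a user is replaced, so each rung is covered by the preceding rung of the neighboring dataset. A fixed diffuse distribution covers the first rung, and the last rung covers the failure of the test.

### 1.2 Related Work

User-level private SCO was introduced in [LSA+21]. Algorithms for few users appear in [EMN22, GKK+23, AL24], faster ones in [LLA24], and heavy-tailed versions in [Low26]. These results for few users all concern approximate privacy. We take from [AL24] the use of full-batch noisy gradient descent with outlier removal. Their filter, like our deterministic version, builds on FriendlyCore [TCK+22].

The closest work without a failure event is that of Bun, Dwork, Rothblum and Steinke [BDRS18] on truncated concentrated privacy. They introduced noise with doubly exponential tails and obtained doubly logarithmic dependence on the domain size for histograms. Combined with correlated sampling [GKM21], this suggests that $O(\log d)$ users should suffice when data are plentiful. Our results give the exact leading term together with the optimal rate in polynomial time. To our knowledge, the ladder is new.

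Choosing release probabilities by an extremal recursion comes from private partition selection [DVGM22]. Mixing with a diffuse distribution to remove $\delta$ is folklore, developed further in [LWMW25]. Our lower bounds adapt packing [HT10, BS16, BDRS18] and fingerprinting with a beta prior [SU17].

## 2 Preliminaries

The domain $\Theta$ is closed and convex, with diameter $R$. Each $\ell(\cdot;z)$ is convex, with a measurable choice of subgradient $\nabla\ell$ of norm at most $G$. A dataset is $\mathcal D=(Z_1,\dots,Z_n)$ with $Z_i\in\mathcal Z^m$. We write $\nabla L(\theta;Z_i)$ for the average subgradient of user $i$, and $L_{\mathcal D}$ for the empirical loss.

Throughout, $0<\varepsilon\le1$, and $C_\alpha$ denotes a constant depending only on $\alpha$. Running times count subgradients, projections, real operations, and draws from standard distributions.

### 2.1 Rényi Differential Privacy

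For finite measures $\nu,\nu'$, identified with their densities, define

$$H_\alpha(\nu\|\nu')=\int\nu^\alpha\,\nu'^{\,1-\alpha}.$$

For probability measures, $D_\alpha=\frac1{\alpha-1}\log H_\alpha$ is the Rényi divergence. It is nondecreasing in $\alpha$, and $D_1$ denotes the KL divergence.

**Definition 2.1.** A mechanism with output laws $Q_{\mathcal D}$ is user-level $(\alpha,\varepsilon)$-RDP if $D_\alpha(Q_{\mathcal D}\|Q_{\mathcal D'})\le\varepsilon$ whenever $\mathcal D,\mathcal D'$ differ in one user. The case $\alpha=1$ is *KL privacy*. The mechanism is $\varepsilon$-zCDP if it is $(\alpha,\alpha\varepsilon)$-RDP for every $\alpha>1$.

Post-processing cannot increase $H_\alpha$. Its integrand is jointly convex, homogeneous of degree one, and decreasing in the second argument. Therefore

$$H_\alpha\Big(\sum_j\nu_j\,\Big\|\,\nu'\Big)\le\sum_jH_\alpha(\nu_j\|\nu_j')\qquad\text{whenever }\sum_j\nu'_j\le\nu'.\tag{1}$$

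### 2.2 Gaussian Transcripts and Concentration

A *Gaussian transcript with centers $c_t$* is a sequence $y=(y_1,\dots,y_T)$ generated by $y_t\sim\mathcal N(c_t(y_{<t}),\sigma^2I_d)$.

**Lemma 2.2.** *Let $F,F'$ be the densities of Gaussian transcripts with centers $c_t,c'_t$, and let $E=\{y:\|c_t-c_t'\|\le\Delta\text{ for all }t\}$. There is a Gaussian transcript density $\tilde F$ that equals $F'$ on $E$ and satisfies*

$$D_\alpha(F\|\tilde F)\le\frac{\alpha T\Delta^2}{2\sigma^2}\qquad\text{for all }\alpha\ge1.$$

*In particular, $H_\alpha(F\mathbf 1_E\|F')\le\exp\big(\alpha(\alpha-1)T\Delta^2/(2\sigma^2)\big)$.*

*Proof.* Give $\tilde F$ the center $c'_t$ when $\|c_t-c'_t\|\le\Delta$, and the center $c_t$ otherwise. Conditionally on the past, each round has divergence at most $\alpha\Delta^2/(2\sigma^2)$. These bounds add under composition. ∎

**Lemma 2.3** ([Pin94]). *If $X_1,\dots,X_m$ are independent mean-zero vectors of norm at most $2G$, then $\Pr[\|\frac1m\sum_jX_j\|>\tau]\le2e^{-m\tau^2/(8G^2)}$.*

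## 3 Adaptive Mean Estimation without a Failure Event

We consider $T$ adaptive queries followed by a single release. Given the earlier answers, user $i$ has a value $x_{t,i}=q_t(y_{<t};Z_i)\in\mathbb R^d$. A map $\mathrm{out}$ sends the full transcript to a countable set. We assume a known distribution $U$ and a number $\Lambda\ge1$ with

$$U(v)\ge e^{-\Lambda}\qquad\text{for every }v\text{ in the range of }\mathrm{out}.$$

Fix a radius $\tau$ and set

$$\sigma^2=\frac{2^{15}\alpha T\tau^2}{n^2\varepsilon}.\tag{2}$$

The *ideal transcript* has centers $\frac1n\sum_ix_{t,i}$. A transcript is *$\tau$-concentrated* if $\|x_{t,i}-x_{t,j}\|\le2\tau$ for all $t,i,j$.

The algorithm uses three ingredients.

**Filtered centers.** Let $f_{t,i}=|\{j:\|x_{t,i}-x_{t,j}\|\le2\tau\}|$. Let $c_t$ be the average of the $x_{t,i}$ with weights $(f_{t,i}-2n/3)_+$, or zero if all weights vanish. Write $F_{\mathcal D}$ for the transcript density with these centers.

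**A score for the whole run.** Users $i,j$, possibly equal, are *friends along $y$* if $\|x_{t,i}-x_{t,j}\|\le2\tau$ for every $t$. Let $h$ be the largest integer such that at least $h$ users each have at least $h$ friends. Define $r(\mathcal D,y)=n-h$.

**Individual likelihoods.** Let $F_i$ be the transcript density with centers $x_{t,i}$. It depends on the data only through $Z_i$. Let $F_{(k)}(y)$ be the $k$-th largest of $F_1(y),\dots,F_n(y)$.

Set

$$\bar r=\lfloor n/4\rfloor-1,\qquad\bar k=n-\bar r-1,\qquad\kappa=\frac\varepsilon4\min\{1,\alpha-1\},\qquad u_k=\kappa\,e^{-\Lambda b^{-k}}.$$

The probabilities $p_r$ are given by Lemma 3.2 below.

> **Algorithm 1: Concentrated queries with a ladder**
>
> **Input:** dataset $\mathcal D$, queries $q_t$, map $\mathrm{out}$, distribution $U$, parameters $\alpha,\varepsilon,\tau,\beta$.
>
> Run one of the following branches. If it releases nothing, output $\bot$.
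>
> 1. **Main branch** (probability $1-2\beta$). Draw $y\sim F_{\mathcal D}$ and compute $r=r(\mathcal D,y)$. If $r\le\bar r$, release $\mathrm{out}(y)$ with probability $p_r$.
> 2. **Ladder** (probability $\beta$). Draw a uniform user $i$ and $y\sim F_i$. Let $k$ be the rank of $F_i(y)$ among $F_1(y),\dots,F_n(y)$, largest first, with ties broken by index. If $k\le\bar k$, release $\mathrm{out}(y)$ with probability $u_k$.
> 3. **Diffuse branch** (probability $\beta$). Release a sample from $U$.

Each $F_i(y)$ is an explicit product of Gaussian densities. Apart from evaluating $\mathrm{out}$ or sampling $U$, the algorithm uses $nT$ query evaluations and $O(n^2Td)$ operations.

**Theorem 3.1.** *Let $0<\beta\le1/16$, and suppose*

$$n\ge\log_b\Lambda+C_\alpha\big(\varepsilon^{-1/2}+\log\log(1/\beta)\big).\tag{3}$$

*Then Algorithm 1 is user-level $(\alpha,\varepsilon)$-RDP. If the ideal transcript $y$ is $\tau$-concentrated with probability at least $1-\gamma$, the output is within total variation distance $\gamma+3\beta$ of $\mathrm{out}(y)$.*

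Condition (3) does not involve $T$. We prove privacy first, using two lemmas whose proofs are in Appendix A. The first supplies release probabilities that decay at the fastest pace RDP permits.

**Lemma 3.2.** *There are probabilities $p_0\ge p_1\ge\cdots$ and an integer $r_1\le C_\alpha(\varepsilon^{-1/2}+\log\log(1/\beta))$ such that:*

1. *$p_0\ge1-\beta$.*
2. *$D_\alpha(\mathrm{Ber}(p_r)\|\mathrm{Ber}(p_{r'}))\le\varepsilon/4$ whenever $|r-r'|\le1$.*
3. *$\log(1/p_r)\ge b^{\,r-r_1}$ for $r\ge r_1$.*

The second shows that a small score certifies stability in every round.

**Lemma 3.3.** *Let $n\ge4$. Fix a transcript $y$ and neighboring datasets, with scores $r,r'$ and filtered centers $c_t,c'_t$. Then $|r-r'|\le1$. If $\min\{r,r'\}\le\bar r$, then:*

1. *$\|c_t-c'_t\|\le128\tau/n$ for every $t$.*
2. *At least $n-r$ users of $\mathcal D$ satisfy $\|c_t-x_{t,i}\|\le4\tau$ for every $t$.*

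**Proposition 3.4.** *Under (3), Algorithm 1 is user-level $(\alpha,\varepsilon)$-RDP.*

*Proof.* We first record a consequence of (3). If its constant is large enough, then

$$b^{\,n-r_1}\ge2\Lambda,\qquad\bar r-r_1\ge n/8,\qquad b^{\,n/8}\ge2\Big(n^2+\log\frac n{\beta\kappa}\Big).$$

By Lemma 3.2,

$$\log\frac1{p_{\bar r}}\ge b^{\,\bar r-r_1}\ge\Lambda b^{\,\bar r-n}+n^2+\log\frac n{\beta\kappa}.\tag{4}$$

In particular, $p_{\bar r}\le\beta\kappa\le\varepsilon/8$.

Let $\mathcal D,\mathcal D'$ differ in user 1, and mark quantities for $\mathcal D'$ with primes. The transcripts accepted by the ladder have density $\sum_{k=1}^{\bar k}\nu_k$, where the $k$-th rung is

$$\nu_k=\frac{\beta u_k}{n}F_{(k)}.$$

We split $Q_{\mathcal D}$ into pieces, compare each with its own piece of $Q_{\mathcal D'}$, and apply (1). By post-processing, we may compare transcripts instead of outputs.

*Step 1: the main branch, except at its edge.* Let

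$$B=\{y:r=\bar r,\ r'=\bar r+1\}.$$

These are the only transcripts that the main branch can accept on $\mathcal D$ but not on $\mathcal D'$. Set aside their accepted mass, $\nu_{\rm edge}=(1-2\beta)p_{\bar r}F_{\mathcal D}\mathbf 1_B$.

Apply Lemma 2.2 to $F_{\mathcal D},F_{\mathcal D'}$ with $\Delta=128\tau/n$. By (2), $D_\alpha(F_{\mathcal D}\|\tilde F)\le\varepsilon/4$. By Lemma 3.3, $\tilde F=F_{\mathcal D'}$ wherever $r'\le\bar r$. Replacing $F_{\mathcal D'}$ by $\tilde F$ therefore changes neither the accepted measure nor the probability of $\bot$.

Now fix $y$ and compare the two acceptance bits, omitting the outcome "accept" when $y\in B$. Their contribution to $H_\alpha$ is at most $e^{(\alpha-1)\varepsilon/4}$ in every case:

- If $r,r'\le\bar r$, this is Lemma 3.2.
- If $r,r'>\bar r$, the contribution is $1$.
- If $y\in B$, it is $(1-p_{\bar r})^\alpha\le1$.
- If $r=\bar r+1$ and $r'=\bar r$, it is $(1-p_{\bar r})^{1-\alpha}\le e^{2(\alpha-1)p_{\bar r}}$.

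Thus the main branch without $\nu_{\rm edge}$, compared with the main branch on $\mathcal D'$, contributes at most $(1-2\beta)e^{(\alpha-1)\varepsilon/2}$.

*Step 2: the edge, compared with the last rung.* Let $E_i=\{y:\|c_t-x_{t,i}\|\le4\tau\text{ for all }t\}$. By Lemma 3.3, every $y\in B$ lies in $E_i$ for at least $n-\bar r-1=\bar k$ indices $i\ge2$. These users also belong to $\mathcal D'$, so $F'_{(\bar k)}(y)$ is at least the smallest of their likelihoods. Lemma 2.2 with $\Delta=4\tau$ gives

$$H_\alpha\big(F_{\mathcal D}\mathbf 1_B\,\big\|\,F'_{(\bar k)}\big)\le\sum_{i\ge2}H_\alpha(F_{\mathcal D}\mathbf 1_{E_i}\|F_i)\le n\,e^{(\alpha-1)n^2}.$$

Since $(\alpha-1)b^{-\bar k}=\alpha b^{\,\bar r-n}$, inequality (4) yields

$$H_\alpha(\nu_{\rm edge}\|\nu'_{\bar k})\le p_{\bar r}^\alpha\Big(\frac n{\beta u_{\bar k}}\Big)^{\alpha-1}n\,e^{(\alpha-1)n^2}\le\beta\kappa\Big(p_{\bar r}\,\frac n{\beta\kappa}\,e^{\Lambda b^{\bar r-n}+n^2}\Big)^\alpha\le\beta\kappa.$$

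*Step 3: the rungs.* Put $s_k=\frac1n\int F_{(k)}$. Sorting preserves the sum of the densities, so $\sum_{k=1}^ns_k=1$. The definition of $u_k$ gives $u_k^\alpha u_{k-1}^{1-\alpha}=\kappa$.

For $2\le k\le\bar k$, replacing one user leaves $F'_{(k-1)}\ge F_{(k)}$ pointwise. Hence

$$H_\alpha(\nu_k\|\nu'_{k-1})\le\beta\kappa s_k.$$

For $k=1$, the image of $F_{(1)}/n$ under $\mathrm{out}$ has mass at most one, so it is bounded by $e^\Lambda U$. Compare the image of $\nu_1$ with the piece $\beta\kappa U=\beta u_0e^\Lambda U$ of the diffuse branch. The same calculation gives $\beta\kappa s_1$. All the rungs together therefore contribute at most $\beta\kappa$.

*Step 4: the remaining mass.* On either dataset, the ladder contributes a mass in $[\beta(1-\kappa),\beta]$ to $\bot$. Compare these two masses. Also compare the diffuse branch $\beta U$ on $\mathcal D$ with the unused piece $\beta(1-\kappa)U$ on $\mathcal D'$. Each comparison contributes at most $\beta(1-\kappa)^{1-\alpha}\le\beta e^{(\alpha-1)\varepsilon/2}$.

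We have accounted for all of $Q_{\mathcal D}$ and used no piece of $Q_{\mathcal D'}$ twice. By (1),

$$H_\alpha(Q_{\mathcal D}\|Q_{\mathcal D'})\le e^{(\alpha-1)\varepsilon/2}+2\beta\kappa\le e^{(\alpha-1)\varepsilon}.\qquad∎$$

*Proof of Theorem 3.1.* It remains to prove utility. On a $\tau$-concentrated transcript, all filter weights are equal and $r=0$. There $F_{\mathcal D}$ equals the ideal density, and the main branch accepts with probability at least $1-\beta$. The two output laws thus share mass at least $(1-2\beta)(1-\beta)(1-\gamma)$. ∎

## 4 Optimal Rates for User-Level Rényi Private SCO

We now use gradients as the queries. Only the final average is rounded and released, so $\Lambda$ depends on the dimension but not on the number of rounds.

> **Algorithm 2: User-level Rényi private gradient descent**
>
> **Input:** dataset $\mathcal D$, initial point $\theta_1\in\Theta$, parameters $\alpha,\varepsilon,\zeta$.
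>
> 1. Set $T=(nm)^2$, $\tau=10G\sqrt{\log(nm)/m}$ and $\beta=\zeta$. With $\sigma$ as in (2), set $V=13G^2/(nm)+d\sigma^2/T$ and $\eta=R/(T\sqrt V)$.
> 2. For a transcript $y$, define $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta y_t)$ and $q_t(y_{<t};Z)=\nabla L(\theta_t;Z)$.
> 3. Let $\mathrm{out}(y)$ be $\bar\theta=\frac1T\sum_{t\le T}\theta_t$, rounded to the lattice $(\zeta R/\sqrt d)\mathbb Z^d$.
> 4. Let $U$ be the law of a uniform point in the ball of radius $2R$ around $\theta_1$, rounded to the same lattice.
> 5. Run Algorithm 1. Return the projection of its output onto $\Theta$, or $\theta_1$ if it outputs $\bot$.

**Theorem 4.1.** *Let $0<\zeta\le1/16$, and suppose*

$$n\ge\log_b d+C_\alpha\big(\varepsilon^{-1/2}+\log\log(1/\zeta)\big).\tag{5}$$

*Algorithm 2 is user-level $(\alpha,\varepsilon)$-RDP and runs in polynomial time. If the items are i.i.d. from $\mathcal P$, its output satisfies*

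$$\mathbb E\,L_{\mathcal P}(\hat\theta)-\min_\Theta L_{\mathcal P}\le O\bigg(GR\Big(\frac1{\sqrt{nm}}+\frac{\sqrt{\alpha d\log(nm)}}{n\sqrt{m\varepsilon}}+\zeta\Big)\bigg).$$

Taking $\zeta=1/(16\sqrt{nm})$ absorbs the last term.

We first show that the gradients stay concentrated along the ideal transcript. As in [BS23, AL24], we use privacy to control the dependence between an iterate and a user. The ideal transcript is not private, so we apply this argument to an auxiliary process.

**Lemma 4.2.** *With probability at least $1-1/(nm)$ over the data and the noise, the ideal transcript is $\tau$-concentrated.*

*Proof.* Put $g(\theta)=\mathbb E_z\nabla\ell(\theta;z)$, and let $\mathrm{clip}_\tau$ project onto the ball of radius $\tau$ around zero. Consider the transcript with centers

$$g(\theta_t)+\frac1n\sum_i\mathrm{clip}_\tau\big(\nabla L(\theta_t;Z_i)-g(\theta_t)\big).$$

With shared noise, it agrees with the ideal transcript until some vector is clipped. If no vector is clipped, both are $\tau$-concentrated.

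Fix $i$ and $t$. Dropping the $i$-th summand in every round gives a transcript independent of $Z_i$. For that transcript, Lemma 2.3 bounds the probability of $\|\nabla L(\theta_t;Z_i)-g(\theta_t)\|>\tau$ by $2(nm)^{-12.5}$.

Dropping the summand moves each center by at most $\tau/n$. By Lemma 2.2, the two joint laws of data and transcript have $H_2\le e$. Cauchy–Schwarz now bounds the probability that user $i$ is clipped in round $t$ by $\sqrt{2e}\,(nm)^{-6.25}$. A union bound over the $nT\le(nm)^3$ pairs finishes the proof. ∎

*Proof of Theorem 4.1.* Every lattice cell meeting $\Theta$ lies in the ball defining $U$. That ball has volume at most $(2R\sqrt{2\pi e/d})^d$, and a cell has volume $(\zeta R/\sqrt d)^d$. We may therefore take $\Lambda=d\log(9/\zeta)$. Condition (5) implies (3), which proves privacy.

By Theorem 3.1 and Lemma 4.2, the excess risk exceeds that of the ideal average $\bar\theta$ by at most $GR(3\zeta+1/(nm))$, plus $GR\zeta/2$ for rounding. It remains to analyze the ideal process, which is noisy gradient descent on $L_{\mathcal D}$. The standard projected subgradient bound gives

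$$\mathbb E\big[L_{\mathcal D}(\bar\theta)-\min_\Theta L_{\mathcal D}\big]\le\frac{R^2}{2\eta T}+\frac\eta2(G^2+d\sigma^2).$$

For generalization we use the stability argument of [BFGT20]. Replace one item and keep the same Gaussian noise. Let $\Delta_t$ be the distance between the two iterates, and put $a=2G/(nm)$. Projection is nonexpansive, subgradients are monotone, and the empirical subgradients at a common point differ by at most $a$. Thus

$$\Delta_{t+1}^2\le\Delta_t^2+2\eta a\Delta_t+4G^2\eta^2.\tag{6}$$

Summing gives

$$\max_t\Delta_t\le2\eta aT+2G\eta\sqrt T=\frac{6G\eta T}{nm}.$$

The expected generalization gap is at most $G$ times this bound [BE02]. Since $\mathbb E\min L_{\mathcal D}\le\min L_{\mathcal P}$, we obtain

$$\mathbb E\,L_{\mathcal P}(\bar\theta)-\min_\Theta L_{\mathcal P}\le\frac{R^2}{2\eta T}+\frac{\eta TV}2=R\sqrt V.$$

Substituting (2) proves the theorem. ∎

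### 4.1 Implication for Strongly Convex Losses

Changing the step sizes and the averaging weights gives a faster rate with the same number of users. The proof is in Appendix B.

**Theorem 4.3.** *If every loss is also $\mu$-strongly convex and (5) holds, there is a polynomial-time user-level $(\alpha,\varepsilon)$-RDP algorithm with expected excess risk*

$$O\bigg(\frac{G^2}\mu\Big(\frac1{nm}+\frac{\alpha d\log(nm)}{n^2m\varepsilon}\Big)+GR\zeta\bigg).$$

## 5 Lower Bounds

In this section, $\Theta$ is the unit ball and $G=1$. Other scales follow by rescaling. Our first bound holds for every $m$ and matches each term of (5).

**Theorem 5.1.** *Let $\ell(\theta;z)=\|\theta-z\|$ for $z\in\Theta$. If a user-level $(\alpha,\varepsilon)$-RDP algorithm has expected excess risk at most $\zeta\le1/16$ for every $\mathcal P$, then*

$$n\ge\log_b\frac{d\log(1/\zeta)}{2\alpha+1}+\frac1{\sqrt{2\varepsilon}}-1.$$

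*Even excess risk $1-2c$, for $0<c<1/2$, requires $n\ge\log_b\frac{cd}{\alpha+\log(1/c)}$.*

Always outputting zero has risk at most one. So when $\log_bd-n\to\infty$, no algorithm improves asymptotically on ignoring the data.

*Proof.* Let $\mathcal D_z$ be the dataset whose items all equal $z$. A ball of radius $s$ covers at most an $s^d$ fraction of $\Theta$. Averaging over $z$, we find a $z$ for which the event $\|\hat\theta-z\|\le s$ has probability at most $s^d$ on $\mathcal D_0$.

Change $\mathcal D_0$ into $\mathcal D_z$ one user at a time, and let $a_k$ be the probability of this event after $k$ changes. RDP gives $a_{k+1}^\alpha a_k^{1-\alpha}\le e^{(\alpha-1)\varepsilon}$, or equivalently

$$\log\frac1{a_k}+(\alpha-1)\varepsilon\le b\Big(\log\frac1{a_{k+1}}+(\alpha-1)\varepsilon\Big).$$

Iterating,

$$d\log(1/s)\le b^k\big(\log(1/a_k)+\alpha-1\big).\tag{7}$$

For the first claim, take $s=\sqrt\zeta$. Then $a_0\le1/4$, and Markov's inequality gives $a_n\ge3/4$. Let $k$ be the first index with $a_k>1/4$. By (7), $b^k\ge d\log(1/\zeta)/(2\alpha+1)$. By Pinsker's inequality, consecutive probabilities differ by at most $\sqrt{\varepsilon/2}$, so $n-k+1\ge1/\sqrt{2\varepsilon}$. Combining these two bounds proves the claim.

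For the second claim, take $s=1-c$. Markov's inequality gives $a_n\ge c$, and we apply (7) with $k=n$. ∎

The next bound shows that, for fixed $\alpha$, the privacy term in Theorem 4.1 is optimal up to $\sqrt{\log(nm)}$. The term $1/\sqrt{nm}$ is the classical non-private rate.

**Theorem 5.2.** *For any $\alpha\ge1$, every user-level $(\alpha,\varepsilon)$-RDP algorithm for linear losses has worst-case expected excess risk $\Omega\big(\min\{1,\sqrt d/(n\sqrt{m\varepsilon})\}\big)$.*

*Proof.* Let $s=\max\{1,18n^2m\varepsilon/d\}$. Draw the coordinates of $\xi\in[-1,1]^d$ independently with density proportional to $(1-\xi_j^2)^{s-1}$. Items are drawn from the product distribution on $\{\pm1\}^d$ with mean $\xi$, and $\ell(\theta;z)=-\langle\theta,z\rangle/\sqrt d$. The excess risk is $(\|\xi\|-\langle\hat\theta,\xi\rangle)/\sqrt d$.

Put $g(\xi)=\mathbb E[\hat\theta\mid\xi]$ and $A_i=\sum_{z\in Z_i}\langle\hat\theta,z-\xi\rangle$. Differentiating the likelihood and then integrating by parts gives

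$$\sum_i\mathbb EA_i=\sum_j\mathbb E\big[(1-\xi_j^2)\,\partial_jg_j(\xi)\big]=2s\,\mathbb E\langle\hat\theta,\xi\rangle.$$

Let $A'_i$ be the same statistic, with $\hat\theta$ computed after replacing user $i$ by fixed data. Hoeffding's lemma gives $\mathbb Ee^{\lambda A'_i}\le e^{\lambda^2m/2}$. The KL divergence between the laws of $A_i$ and $A_i'$ is at most $\varepsilon$. The Donsker–Varadhan inequality therefore gives $\lambda\mathbb EA_i\le\varepsilon+\lambda^2m/2$ for all $\lambda>0$, so $\mathbb EA_i\le\sqrt{2m\varepsilon}$. By the choice of $s$,

$$\mathbb E\langle\hat\theta,\xi\rangle\le\tfrac16\sqrt{d/s}.$$

On the other hand, $\mathbb E\|\xi\|^2=d/(2s+1)$ and $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. Hölder's inequality yields $\mathbb E\|\xi\|\ge\frac13\sqrt{d/s}$. The average excess risk is thus at least $1/(6\sqrt s)$. ∎

## 6 Other Privacy Notions and Online Release

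If a constant-factor loss in the number of users is acceptable, the ladder can be omitted. The resulting algorithm adapts to other privacy notions through the choice of $p_r$. Both results in this section are proved in Appendix C.

**Theorem 6.1.** *The risk bound of Theorem 4.1, with $\alpha$ replaced by $1$, is attained in polynomial time:*

1. *under $\varepsilon$-zCDP, if $n\ge C\sqrt{(d\log(1/\zeta)+\log(1/\varepsilon))/\varepsilon}$;*
2. *under $\varepsilon$-KL privacy, if $n\ge C(\varepsilon^{-1/2}+\log^*(d/\zeta))$.*

*Conversely, excess risk $1/16$ on the problem of Theorem 5.1 requires $\Omega(\sqrt{d/\varepsilon})$ users and $\log^*d-O(1)$ users, respectively.*

The mean estimator of [AL24] publishes each answer before receiving the next query. This is also possible under RDP. Suppose that every answer is rounded into a countable set on which $U(v)\ge e^{-\Lambda}$, and that the analyst sees only the rounded answers.

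**Theorem 6.2.** *Let $0<\beta\le1/16$ and $n\ge C_\alpha(\log(T/\beta)/\varepsilon+\log\Lambda)$. Enlarge $\sigma$ by a suitable factor depending only on $\alpha$. There is an interactive user-level $(\alpha,\varepsilon)$-RDP mechanism whose answers are within total variation distance $\gamma+2\beta$ of the rounded ideal transcript, with $\gamma$ as in Theorem 3.1.*

Here the logarithm of $T$ is necessary. Suppose that $T$ queries, on which all users hold identical values in the unit ball, are all answered to within $1/2$ with probability $3/4$. The argument for (7), with $Td$ in place of $d$, gives $n\ge\log_b(Td)-O_\alpha(1)$.

## 7 Conclusion

Logarithmically many users suffice for private convex optimization without a failure event. For Rényi privacy and fixed accuracy, we have determined their number up to an additive constant.

Several gaps remain. The upper and lower bounds on the risk differ by $\sqrt{\log(nm)}$, and we have not optimized the dependence on $\alpha$ outside the leading term of the threshold. Our algorithm also uses $(nm)^2$ rounds. Finally, the ladder ranks users only after the run has ended, so it does not determine the sharp constant for online release.

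## References

- [AL24] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. AISTATS 2024. arXiv:2311.03797.
- [BDRS18] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.
- [BE02] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- [BFGT20] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS 2020.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BS23] R. Bassily, Z. Sun. User-level private stochastic convex optimization with optimal rates. ICML 2023.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [DVGM22] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs 2022.
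- [EMN22] H. Esfandiari, V. Mirrokni, S. Narayanan. Tight and robust private mean estimation with few users. ICML 2022.
- [GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On user-level private convex optimization. ICML 2023.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. NeurIPS 2021.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [LLA24] A. Lowy, D. Liu, H. Asi. Faster algorithms for user-level private stochastic convex optimization. NeurIPS 2024.
- [Low26] A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
- [LSA+21] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS 2021.
- [LSB12] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
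- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
- [Mir17] I. Mironov. Rényi differential privacy. CSF 2017.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.2

Take an integer $J\ge2$ and put $a=1/(2J^2)$. Define

$$\pi_j=\tfrac12(1-j/J)^2\quad(0\le j\le J-1),\qquad\pi_{J-1+i}=a\,e^{1-b^i}\quad(i\ge0).$$

The two definitions agree at $j=J-1$. Extend the sequence by $\pi_{-j}=1-\pi_j$. By symmetry, it suffices to consider consecutive terms $p>p'$ with nonnegative indices.

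In the first range, $p=(i+1)^2a$ and $p'=i^2a$ for some $i\ge1$. All likelihood ratios between the two Bernoulli laws lie in $[1/4,4]$. Their $\chi^2$ divergence in either direction is at most $2(p-p')^2/p'\le18a$. Taylor's theorem for $x^\alpha$ around $1$ gives $H_\alpha\le1+C_\alpha a$.

In the second range, $p^\alpha p'^{\,1-\alpha}=ea$ and $p'^{\,\alpha}p^{1-\alpha}\le a$. In either direction,

$$H_\alpha\le ea+(1-a)^{1-\alpha}\le1+C_\alpha a.$$

Choosing $J=\lceil C'_\alpha/\sqrt\varepsilon\rceil$ makes all these Rényi divergences at most $\varepsilon/4$.

Finally, set

$$r_0=J-1+\lceil\log_b(1+\log(1/\beta))\rceil,\qquad p_r=\pi_{r-r_0},\qquad r_1=r_0+J-1.$$

Then $p_0=1-\pi_{r_0}\ge1-\beta$. The third property holds because $ea\le1$. ∎

### A.2 Proof of Lemma 3.3

Let the datasets differ in user 1. For fixed $y$, the values and friendships of users $2,\dots,n$ are the same in both. If $h$ users each have $h$ friends in $\mathcal D$, then at least $h-1$ users each have $h-1$ friends in $\mathcal D'$. By symmetry, $|r-r'|\le1$.

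Suppose $\min\{r,r'\}\le\bar r$. Both scores are then at most $n/4$. Fix $t$. In each dataset, at least $3n/4$ users have weight at least $n/12$, so the total weight is at least $n^2/16$.

A point with positive weight in either dataset is within $2\tau$ of more than $2n/3-1$ of the $n-1$ shared users. Any two such sets of shared users intersect. Hence all points with positive weight, across both datasets, lie in a set of diameter $4\tau$. This proves the second claim, since the $n-r$ users witnessing the score have positive weight in every round.

Each shared user's weight changes by at most one. The replaced user has weight at most $n/3$ in each dataset. The two weighted point measures therefore differ by at most $2n$ in $\ell_1$ norm. After normalization, their total variation distance is at most $2n/(n^2/16)=32/n$. Their means differ by at most $4\tau\cdot32/n$. ∎

## B Proof of Theorem 4.3

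In Algorithm 2, use step sizes $\eta_t=2/(\mu(t+1))$ and the average $\bar\theta=\frac2{T(T+1)}\sum_tt\,\theta_t$. The privacy proof and Lemma 4.2 are unchanged. For these choices, [LSB12] bounds the expected empirical excess risk of the ideal process by

$$\frac{2(G^2+d\sigma^2)}{\mu(T+1)}.$$

Strong convexity adds $-2\mu\eta_t\Delta_t^2$ to the right side of (6). Put $e_t=\Delta_t^2-a^2/\mu^2$, where $a=2G/(nm)$. Using $2a\Delta_t\le\mu\Delta_t^2+a^2/\mu$, we obtain

$$e_{t+1}\le\frac{t-1}{t+1}e_t+\frac{16G^2}{\mu^2(t+1)^2}.$$

Multiplying by $t(t+1)$ and summing gives $\Delta_t\le a/\mu+4G/(\mu\sqrt t)$. Since $T=(nm)^2$, the expected generalization gap of $\bar\theta$ is $O(G^2/(\mu nm))$.

As before, passing from the ideal process to the algorithm costs $O(GR(\zeta+1/(nm)))$. The theorem follows because $R\le2G/\mu$. ∎

## C Missing Proofs in Section 6

We prove privacy with parameter $O(\varepsilon)$, or $O_\alpha(\varepsilon)$ for Theorem 6.2. Rescaling $\varepsilon$ then gives the statements.

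Both proofs use a perturbation bound. Suppose $|Q-\tilde Q|\le\varepsilon\min\{Q,\tilde Q\}$ pointwise, and likewise for $Q',\tilde Q'$. Then

$$D_\alpha(Q\|Q')\le D_\alpha(\tilde Q\|\tilde Q')+\frac{2\alpha-1}{\alpha-1}\varepsilon,\qquad D_1(Q\|Q')\le2D_1(\tilde Q\|\tilde Q')+4\varepsilon.\tag{8}$$

The first inequality follows by substituting into $H_\alpha$. For the second, use $\log(Q/Q')\le\log(\tilde Q/\tilde Q')+2\varepsilon$ and $\mathbb E_{\tilde Q}|\log(\tilde Q/\tilde Q')|\le D_1(\tilde Q\|\tilde Q')+2$.

### C.1 Proof of Theorem 6.1

Set $\alpha=1$ in (2). Run the main branch with probability $1-\beta$ and the diffuse branch otherwise. Replace $\bot$ by a fixed point in the range of $\mathrm{out}$. We will choose probabilities with

$$p_0\ge1-\beta,\qquad p_{\bar r}\le\varepsilon\beta e^{-\Lambda}.\tag{9}$$

The utility analysis is then unchanged.

For neighboring datasets, let $\tilde F$ be as in Step 1 of Proposition 3.4. Define $\tilde Q$ by using $F_{\mathcal D}$ and acceptance probability $p_{\min\{r,\bar r\}}$ in the main branch. Define $\tilde Q'$ using $\tilde F$ and $p_{\min\{r',\bar r\}}$.

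These laws differ from the true output laws by at most $p_{\bar r}$ in total variation. They differ only on the range of $\mathrm{out}$, where all four laws give each point mass at least $\beta e^{-\Lambda}$. Hence (8) applies. By composition, for every $\alpha\ge1$,

$$D_\alpha(\tilde Q\|\tilde Q')\le\frac{\alpha\varepsilon}4+\max_{|r-r'|\le1}D_\alpha(\mathrm{Ber}(p_r)\|\mathrm{Ber}(p_{r'})).$$

*zCDP.* Take $p_r=\Pr[\mathcal N(\bar r/2,1/\varepsilon)\ge r]$. The maximum above is at most $\alpha\varepsilon/2$, and the Gaussian tail bound gives (9) for the stated $n$. For $\alpha\ge2$, inequality (8) gives $D_\alpha(Q\|Q')\le(\alpha+3)\varepsilon$. Monotonicity handles $\alpha<2$, so the mechanism is $5\varepsilon$-zCDP.

*KL privacy.* In Appendix A.1, take $J=\lceil3/\sqrt\varepsilon\rceil$. Replace the second range by the recursion $\pi_{j+1}=\pi_je^{-a/\pi_j}$. Consecutive KL divergences are at most $18a\le\varepsilon$ in the first range, and at most $2a$ in the second.

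In the second range, $x_j=a/\pi_j$ starts at $1$ and satisfies $x_{j+1}\ge e^{x_j}$. A shift of the symmetrized sequence therefore satisfies (9) once $\bar r\ge C(\varepsilon^{-1/2}+\log^*(\Lambda/\beta))$. Now apply (8).

*Lower bounds.* In the proof of Theorem 5.1, take $s=1/4$, so that $a_0\le4^{-d}$ and $a_n\ge3/4$. Under zCDP, group privacy [BS16] bounds $D_2$ between the endpoint datasets by $2n^2\varepsilon$. Thus $\frac9{16}4^d\le e^{2n^2\varepsilon}$.

Under KL privacy, $a_{k+1}\log(1/a_k)\le\varepsilon+\log2\le2$. This implies $4/a_k\le\exp(4/a_{k+1})$. Iterating gives $n\ge\log^*d-O(1)$. ∎

### C.2 Proof of Theorem 6.2

By conditioning on its randomness, we may assume that the analyst is deterministic. Let $j_1=\lceil\log(T/\beta)/\varepsilon\rceil$ and $M=\lceil1/\varepsilon\rceil$. Draw an integer threshold $K\ge j_1$ with probabilities

$$w_j=c\quad(j_1\le j\le j_1+M),\qquad w_{j_1+M+i}=c\,e^{1-b^{i/2}}\quad(i\ge0),$$

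where $c\le1/M$ is the normalizing constant. Since $\alpha-(\alpha-1)\sqrt b>0$,

$$\sum_jw_j^\alpha w_{j+1}^{1-\alpha}=Mc+c\sum_{i\ge0}e^{1-(\alpha-(\alpha-1)\sqrt b)\,b^{i/2}}\le1+C_\alpha\varepsilon.\tag{10}$$

Let $r_t$ be the score computed from the first $t$ queries. It depends only on the data and $y_{<t}$. Draw independent exponential variables $X_t$ with mean $1/\varepsilon$.

With probability $1-\beta$, generate $y\sim F_{\mathcal D}$ and publish its rounded entries, halting before the first round in which $r_t+X_t>\min\{K,\bar r\}$. Otherwise, choose a uniform length in $\{0,\dots,T\}$ and publish that many independent samples from $U$.

On a concentrated transcript, every $r_t$ is zero. Also $\max_tX_t\le j_1\le\bar r$ with probability at least $1-\beta$. This proves utility.

For privacy, define $\tilde Q,\tilde Q'$ by replacing $\min\{K,\bar r\}$ with $K$, and using $\tilde F$ on $\mathcal D'$. By Lemma 3.3 applied to prefixes, these changes have no effect on the published answers when $K\le\bar r$. For the stated $n$,

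$$\Pr[K>\bar r]\le\frac{\varepsilon\beta e^{-T\Lambda}}{T+1}.$$

The diffuse branch gives every feasible output probability at least $\beta e^{-T\Lambda}/(T+1)$. Thus (8) applies.

It remains to compare $\tilde Q$ and $\tilde Q'$. Generate the full transcript first, simulating the analyst even after a halt. The transcript laws have divergence at most $\varepsilon/4$.

Given $y$, the scores differ by at most one. Increasing $K$ by one and the halting round's $X_t$ by two therefore preserves the halting time, as in the analysis of AboveThreshold [DR14]. Consequently, for each halting time $t$, including the outcome of never halting,

$$\Pr_{\mathcal D}[t\mid y,K=j]\le e^{2\varepsilon}\Pr_{\mathcal D'}[t\mid y,K=j+1].$$

By (1) and (10), the conditional laws of the halting time have $H_\alpha\le e^{2(\alpha-1)\varepsilon}(1+C_\alpha\varepsilon)$. Composition and (8) give $D_\alpha(Q\|Q')=O_\alpha(\varepsilon)$. ∎
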